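# Asynchronous Stochastic Approximation in an Arbitrary Norm: An Exact Criterion for Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Synchronous Stochastic Approximation (SA) has finite-sample guarantees for pseudo-contractions in every norm. We determine exactly when this remains true if coordinate $i$ is updated only with probability $a_i$. In dimension $d\ge 3$, the answer depends on whether one explicit differential form has zero integral around every loop on the unit sphere. If it does, the mean-square error is $O(1/k)$. If it does not, some pseudo-contraction makes the algorithm diverge almost surely, even with exact evaluations. We then solve this criterion. The weighted $\ell_p$-norms satisfy it for all frequencies, and every other norm violates it for almost all frequencies, including some arbitrarily close to uniform. For given distinct frequencies, we find all sign-invariant solutions. They form an infinite-dimensional family of norms, in which the exponent $1/p$ becomes an arbitrary function on the frequency axis.

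## 1 Introduction

Value-based Reinforcement Learning (RL) algorithms solve a fixed-point equation $\mathcal H(x)=x$ from noisy samples, and are therefore instances of Stochastic Approximation (SA). Chen, Maguluri, Shakkottai and Shanmugam [1] showed that the geometry of the problem is no obstacle to their analysis. If $\mathcal H$ is a contraction, or only a pseudo-contraction, in *any* norm, then a generalized Moreau envelope of that norm is a Lyapunov function and the mean-square error is $O(1/k)$.

That theorem is synchronous: every coordinate moves at every step. In RL one updates only the states that were sampled, and some are sampled more often than others. If coordinate $i$ is updated with probability $a_i$, the mean dynamics become $\dot x=D(\mathcal H(x)-x)$ with $D=\operatorname{diag}(a)$, and the contraction norm need not decrease along them. Existing asynchronous results assume a special norm, assume that the reweighted operator contracts, or modify the stepsizes to cancel $D$. This paper settles the question that these approaches leave open.

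*For which norms and which update frequencies does the pseudo-contraction property guarantee that asynchronous SA converges?*

| Work | Norm | Frequencies | Conclusion |
|---|---|---|---|
| [1] | Arbitrary | Synchronous | Finite-sample bound |
| [3, 4, 6] | Weighted $\ell_\infty$ | Unequal, may vary | Convergence, finite-sample bound |
| [9] | Euclidean | Unequal | Convergence |
| [7] | Arbitrary | Markovian | Bound, if the reweighted operator contracts |
| This work | Arbitrary | Unequal, fixed | Necessary and sufficient condition |

Our **main contributions** are the following.

- **An exact criterion.** For every norm $N$ in dimension $d\ge3$, convergence is guaranteed if and only if $\oint\langle D\nabla N(x),dx\rangle=0$ for all loops on the unit sphere, with subgradients in place of gradients where $N$ is not smooth. The two alternatives are a finite-sample bound and almost sure divergence (Theorem 1).
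- **Rigidity of $\ell_p$.** Either $N$ is a weighted $\ell_p$-norm and all frequencies work, or the frequencies that work lie in a hyperplane. With three or more blocks of coordinates, the same statement holds for $\ell_p$-sums of arbitrary block norms (Theorem 2).
- **All solutions for given frequencies.** For fixed distinct frequencies, the sign-invariant norms that work are parametrized by weights and a measurable function $\theta:[a_{\min},a_{\max}]\to[0,1]$. A constant $\theta=1/p$ gives $\ell_p$ (Theorem 3).
- **The critical contraction factor.** We compute exactly how small the contraction factor must be to guarantee convergence in all sign-invariant norms (Theorem 4).

### 1.1 Summary of Our Techniques

Suppose first that $N$ is smooth and $D=I+\delta K$ with $\delta$ small. The velocities that pseudo-contractions can produce at $x$ point into the half-space $\langle D^{-1}\nabla N,\dot x\rangle<0$. To first order, this lets $N$ increase at rate $\delta\langle K\nabla N,\dot x\rangle$. If these increases do not cancel around a loop, the iterates can repeat the loop and gain a fixed factor each time. If they always cancel, they can be absorbed into a modified norm.

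The main difficulty is to make this first-order picture exact for every $D$ and for nonsmooth norms. We use the Moreau envelope as a system of coordinates: it parametrizes the graph of $\partial N$, including corners and flat faces, by Lipschitz functions. In these coordinates the exact integrability condition, which is nonlinear in $D$, turns out to be equivalent to its linearization. We then solve the linear condition by a Legendre transform and separation of variables.

### 1.2 Related Work

Asynchronous SA for pseudo-contractions in a weighted maximum norm was analyzed in [3, 4, 5], with finite-time bounds in [6]. The Lyapunov method of [1] was extended to Markovian sampling in [7], and weighted $\ell_p$-norms were used for off-policy TD-learning in [8]. See [2] for a recent survey and [10] for another approach to arbitrary norms. Reweighting the norm by the sampling probabilities is standard in the Euclidean case [9], so the sufficiency half of Theorem 2 is essentially known. Stepsizes based on local visit counts equalize the frequencies [11, 12], and our results identify when such a correction is needed. Necessary conditions for a given iteration to tolerate adversarial delays appear in [13, 14]. We know of no earlier characterization of norms for fixed frequencies.

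Several of our tools are classical. These include extremal norms of irreducible matrix semigroups [15, 16], Minty's parametrization [17], Bohnenblust's functional equation [18], and the entropy function of a lattice norm [19, 20]. Deducing integrability from unreachability is Carathéodory's idea in thermodynamics. For a smooth norm on $\mathbb R^3$, our criterion is the dispersionless Hirota equation, whose local smooth theory, including the existence of a whole pencil of integrable forms, is that of Veronese webs [21, 22]. We need a global version for nonsmooth convex solutions.

Section 2 states the results and Section 3 applies them to norms used in RL. The appendices contain all proofs.

## 2 Asynchronous Stochastic Approximation under a Contraction Operator

### 2.1 Problem Setting

Let $N$ be a norm on $\mathbb R^d$, and write $\|H\|$ for the induced norm of a matrix. Let $P_S$ be the projection onto the coordinates in $S$. We study
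$$x_{k+1}=x_k+\epsilon_kP_{S_k}\big(\mathcal H_k(x_k)-x_k+w_k\big),\tag{1}$$
where $S_k$ is a random set of coordinates and the stepsizes $\epsilon_k>0$ are deterministic. Let $\mathcal F_k$ be the history before $S_k$ and $w_k$ are drawn.

**Assumption 1.** The operator $\mathcal H_k$ is determined by $\mathcal F_k$. There are $x^*$ and $\gamma\in(0,1)$ such that $N(\mathcal H_k(x)-x^*)\le\gamma N(x-x^*)$ for all $x$ and $k$.

**Assumption 2.** $\mathbb P(i\in S_k\mid\mathcal F_k)=a_i>0$ for all $i$ and $k$. We write $D=\operatorname{diag}(a)$.

**Assumption 3.** $\mathbb E[w_k\mid\mathcal F_k,S_k]=0$ and $\mathbb E[N(w_k)^2\mid\mathcal F_k]\le A+B\,N(x_k-x^*)^2$.

**Remark.** Assumption 1 is the pseudo-contraction hypothesis of [3, 4, 5], and is the property that the analysis in [1] uses. It covers a single contraction, a single pseudo-contraction, and a sequence of contractions with a common fixed point. Our necessity statements concern the last two classes. We do not claim that the counterexamples can be taken to be a single contraction.

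### 2.2 Compatibility and the Companion Norm

Let $\Sigma_N=\{(x,j):N(x)=1,\ j\in\partial N(x)\}$.

**Definition 1.** The norm $N$ is *compatible* with $a$ if $\int\langle Dj(t),\dot x(t)\rangle\,dt=0$ for every closed Lipschitz curve $(x(t),j(t))$ in $\Sigma_N$.

This condition is linear in $a$. It holds for constant $a$, because $\langle j,\dot x\rangle=\frac{d}{dt}N(x)=0$.

**Definition 2.** A norm $M$ is a *companion* of $(N,D)$ if, for all $x\ne0$ and $g\in\partial M(x)$, the vector $Dg$ is a positive multiple of an element of $\partial N(x)$.

The next proposition is the core of the paper. Its proof is in Appendix A.2.

**Proposition 1.** *Let $d\ge3$ and let $D=\operatorname{diag}(a)$ be positive. The following are equivalent.*

1. *$N$ is compatible with $a$.*
2. *$(N,D)$ has a companion norm.*
3. *Every finite product of matrices $e^{tD(H-I)}$, with $t\ge0$ and $\|H\|\le1$, has spectral radius at most $1$.*

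### 2.3 Finite-Sample Bounds or Divergence

A companion norm has negative drift. The following adaptation of the argument in [1] turns negative drift into a bound (Appendix A.3).

**Proposition 2.** *Suppose that Assumptions 1–3 hold, and that a norm $M$ and a number $\sigma>0$ satisfy*
$$\langle g,D(y-x)\rangle\le-\sigma M(x)\quad\text{whenever } g\in\partial M(x),\ N(y)\le\gamma N(x).\tag{2}$$
*Let $\|\cdot\|_s$ be a multiple of an $\ell_q$-norm with $2\le q<\infty$. Scale $M$ and $\|\cdot\|_s$ so that $N\le M\le\|\cdot\|_s\le uN$ for some $u\ge1$, and put*
$$\alpha_1=2u^2,\qquad\alpha_2=\frac\sigma4,\qquad\alpha_4=\frac{16(q-1)u^3a_{\max}}{\sigma},\qquad\alpha_3=(B+4)\alpha_4.$$
*If $\epsilon_k\le\alpha_2/\alpha_3$ for all $k$, then*
$$\mathbb E[N(x_k-x^*)^2]\le\alpha_1N(x_0-x^*)^2\prod_{l<k}(1-\alpha_2\epsilon_l)+\alpha_4A\sum_{i<k}\epsilon_i^2\prod_{i<l<k}(1-\alpha_2\epsilon_l).\tag{3}$$

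Bound (3) has the same form as the synchronous bound of [1]. It is $O(1/k)$ for $\epsilon_k=2/(\alpha_2(k+K))$ with $K\ge2\alpha_3/\alpha_2^2$. Our main result follows (Appendix A.4).

**Theorem 1.** *Let $N$ be any norm on $\mathbb R^d$, $d\ge3$, and let $a\in(0,1]^d$.*

*(a) If $N$ is compatible with $a$, then for every $\gamma<1$ condition (2) holds with $\sigma=(1-\gamma)\lambda$, where $M$ and $\lambda>0$ depend only on $(N,a)$. Hence Proposition 2 applies.*

*(b) Otherwise there are $\gamma<1$, finitely many matrices $H_r$ with $\|H_r\|\le\gamma$, a Borel index $r(x)$, and $\bar\epsilon>0$ with the following property. Run (1) with the pseudo-contraction $\mathcal H(x)=H_{r(x)}x$ and with $w_k=0$. Then for every sampling rule satisfying Assumption 2, every $x_0\ne0$, and all stepsizes $\epsilon_k\le\bar\epsilon$ with $\sum_k\epsilon_k=\infty$,*
$$\liminf_{k\to\infty}\frac{\log N(x_k)}{\sum_{i<k}\epsilon_i}>0\quad\text{almost surely.}$$

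Because compatibility is linear in $a$, reducing the imbalance does not restore the guarantee. If $a$ is incompatible, then so is $(1-t)\mathbf 1+ta$ for every $t\in(0,1]$.

The failure in (b) also occurs without state-dependent switching. Take a product violating Proposition 1(3), with its matrices $H$ scaled to norm slightly below $1$, and cycle through them on a fixed schedule. For small constant stepsizes, the transition matrix of $\mathbb E[x_k]$ over one period is close to this product, so it also has spectral radius above $1$.

### 2.4 Norms Compatible with All Frequencies

Partition the coordinates into $n$ blocks, and consider frequency vectors that are constant on each block. The case $n=1$ is that of [1], where every norm works.

**Theorem 2.** *Let $n\ge3$. Exactly one of the following holds.*

1. *$N(x)=\big\|\big(N_1(x^{(1)}),\dots,N_n(x^{(n)})\big)\big\|_p$ for some $p\in[1,\infty]$ and some norms $N_b$ on the blocks. In this case $N$ is compatible with every block-constant $a$.*
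2. *The compatible block-constant vectors lie in a proper linear subspace of $\mathbb R^n$.*

The proof is in Appendix A.5. With singleton blocks, it shows that *for every norm on $\mathbb R^d$, $d\ge3$, other than a weighted $\ell_p$-norm, the divergence in Theorem 1(b) occurs for almost every $a$.*

### 2.5 Norms Compatible with Given Frequencies

For one fixed vector $a$ there are many more solutions. Call a norm *sign-invariant* if it depends only on $|x_1|,\dots,|x_d|$.

Let $a_1<\dots<a_d$, and let $\Delta$ be the probability simplex. For a measurable $\theta:[a_1,a_d]\to[0,1]$ and weights $\omega_i>0$, define
$$h_\theta(s)=\int_{a_1}^{a_d}\theta(t)\min\Big\{\sum_{i:\,a_i<t}\frac{s_i}{t-a_i},\ \sum_{i:\,a_i>t}\frac{s_i}{a_i-t}\Big\}\,dt,$$
$$N_{\theta,\omega}(x)=\max_{s\in\Delta}\ e^{h_\theta(s)}\prod_{i=1}^d(\omega_i|x_i|)^{s_i},\tag{4}$$
with the convention $0^0=1$.

**Theorem 3.** *Let $d\ge3$ and $0<a_1<\dots<a_d$. Every $N_{\theta,\omega}$ is a norm compatible with $a$. Conversely, every sign-invariant norm compatible with $a$ equals $N_{\theta,\omega}$ for a unique $\omega$ and an almost everywhere unique $\theta$.*

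The proof, in Appendix A.6, also gives the companion norm explicitly. It shows that $h_1$ is the Shannon entropy, whatever the frequencies are. Hence $\theta\equiv1/p$ gives the weighted $\ell_p$-norms.

**Example.** Let $\beta=(a_2-a_1)/(a_3-a_1)$. The norm $\max\{|x_1|+|x_2|,\ \beta|x_1|+|x_3|\}$ is compatible with $a$. Its companion is $\max\{\frac{a_2}{a_1}|x_1|+|x_2|,\ \beta\frac{a_3}{a_1}|x_1|+|x_3|\}$. To check this, note that the difference between the two entries of the maximum is the same for both norms.

### 2.6 The Critical Contraction Factor for Incompatible Norms

An incompatible norm can still be used when $\gamma$ is small. Define
$$\Theta(a)=\int_0^\infty\max_ia_ie^{-a_it}\,dt\ \le\ 1+\frac1e\log\frac{a_{\max}}{a_{\min}}.$$
The upper bound is the value of the integral when the maximum is taken over the whole interval $[a_{\min},a_{\max}]$.

**Theorem 4.** *Let $\gamma\in(0,1)$. If $\gamma\,\Theta(a)<1$, then for every sign-invariant norm, (2) holds for some $M$ and $\sigma>0$. If $\gamma\,\Theta(a)>1$, then the conclusion of Theorem 1(b) holds with this $\gamma$, for some sign-invariant norm in some dimension and a frequency vector taking the same values as $a$.*

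See Appendix A.7. For two frequencies in the ratio $2:1$, the critical factor is $4/5$. The divergence is therefore not confined to $\gamma$ near $1$.

## 3 Applications in Reinforcement Learning

We apply the criterion to four families of norms from RL. The proof is in Appendix B.

**Corollary 1.** *Let $d\ge3$.*

1. *Weighted $\ell_\infty$- and $\ell_2$-norms, used in [1] for V-trace, $Q$-learning and TD$(n)$, are compatible with every $a$.*
2. *Let $N(x)=\max_b\|x^{(b)}\|_p$, where $p<\infty$ and $b$ ranges over at least two states. Then $N$ is compatible with $a$ if and only if $a$ is constant within each state.*
3. *The span norm of relative values, $N(x)=\max(0,x_1,\dots,x_d)-\min(0,x_1,\dots,x_d)$, is compatible with $a$ if and only if $a$ is constant.*
4. *A quadratic norm $N(x)=(x^\top Px)^{1/2}$ is compatible with $a$ if and only if $PD=DP$.*

For $\ell_\infty$ we can take $M=N$, $\lambda=a_{\min}$, $q=\max(2,\log d)$ and $u=e$. Thus (3) keeps the logarithmic smoothing constant of [1].

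The norm in part 2 with $p=2$ is the supremum Cramér metric of categorical distributional RL [23], written in terms of distribution functions. Part 3 arises in average-reward RL, where convergence proofs use stepsizes that equalize the frequencies [12]. Part 4 arises from the Lyapunov equation for linear TD-learning.

In the incompatible cases, no argument based only on Assumptions 1–3 can prove convergence. A particular algorithm may still converge because of additional structure. Alternatively, one can cancel $D$ by dividing the stepsize of coordinate $i$ by $a_i$.

## 4 Conclusion

We have determined when the arbitrary-norm theory of pseudo-contractive SA survives unequal update frequencies. The criterion is linear in the frequencies, it singles out the $\ell_p$-sums when the frequencies are unknown, and it has the explicit sign-invariant solutions (4) when they are known and distinct. Two questions remain open: the corresponding classification for a single contraction, and whether sign-invariance in Theorem 3 is automatic.

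## Appendix A: Proofs of the Results in Section 2

### A.1 Three Standard Facts

**(F1) Chain rule.** If $F$ is convex and $x(t)$ is Lipschitz, then for almost every $t$ we have $\frac d{dt}F(x(t))=\langle g,\dot x(t)\rangle$ for all $g\in\partial F(x(t))$. This holds because $t'\mapsto F(x(t'))-\langle g,x(t')\rangle$ is minimized at $t$.

**(F2) Minty's parametrization [17].** Let $\mathcal L=\{(tx,tj):t>0,\ (x,j)\in\Sigma_N\}$. This is the graph of $\partial(N^2/2)$ with the origin removed. For $\tau>0$, each $z\ne0$ is uniquely of the form $x+\tau j$ with $(x,j)\in\mathcal L$. Here $x$ is the proximal point of $\tau N^2/2$ at $z$, and $j$ is the gradient of the Moreau envelope.

The map $z\mapsto(x,j)$ is bi-Lipschitz and positively homogeneous. Wherever the Jacobian $X$ of $z\mapsto x$ exists, it is symmetric and $0\preceq X\preceq I$. In particular, $\Sigma_N$ is homeomorphic to the sphere $S^{d-1}$.

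**(F3) Lipschitz forms.** Let $f_k,g_k$ be locally Lipschitz on a simply connected open set. Call $\sum_kf_k\,dg_k$ *exact* if its integral over every closed Lipschitz curve is zero. The form is exact if and only if $\sum_kdf_k\wedge dg_k=0$ almost everywhere.

To see this, mollify to identify that 2-form with the distributional exterior derivative. An exact form is almost everywhere the differential of its potential, so it is closed. Conversely, a closed form is almost everywhere the differential of a locally Lipschitz function. Its integral then vanishes on almost every small translate of a closed curve, and the integral is continuous under translation.

### A.2 Proof of Proposition 1

Write $Q=D^{-1}$ and $\rho(x,j)=\langle Qj,x\rangle$. We use an intermediate property:

**(P)** $\rho>0$ on $\mathcal L$, and the form $\eta=\langle Qj,dx\rangle/\rho$ is exact on $\mathcal L$.

**Step 1: statement 3 implies statement 2.** Let $\mathcal G$ be the semigroup of products in statement 3. Its linear span contains the derivatives $D(H-I)$ for all $\|H\|\le1$, and hence all matrices. Also $|\operatorname{tr}(\Psi\Psi')|\le d$ for $\Psi,\Psi'\in\mathcal G$. Letting $\Psi'$ run over a basis contained in $\mathcal G$ shows that $\mathcal G$ is bounded. So $M(x)=\sup_{\Psi\in\mathcal G}N(\Psi x)$ is a norm, and $M(\Psi x)\le M(x)$ for $\Psi\in\mathcal G$.

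Let $x\ne0$, $g\in\partial M(x)$ and $N(y)\le N(x)$. There is a matrix $H$ of rank at most one with $\|H\|\le1$ and $Hx=y$. Differentiating $\langle g,e^{tD(H-I)}x-x\rangle\le0$ at $t=0$ gives $\langle Dg,y-x\rangle\le0$. Thus $Dg\neq0$ is an outward normal at $x$ to a ball of $N$, and $M$ is a companion.

**Step 2: statement 2 implies (P).** Let $N_*$ be the dual norm. The map
$$(x,g)\mapsto\big(x/N(x),\ Dg/N_*(Dg)\big)$$
from $\Sigma_M$ to $\Sigma_N$ is continuous and injective. Both sets are topological $(d-1)$-spheres, so the map is onto by invariance of domain. Hence for each $(x,j)\in\mathcal L$, the vector $Qj$ is a positive multiple of some $g\in\partial M(x)$. Since $\langle g,x\rangle=M(x)$, we get $\rho>0$ and $Qj/\rho=g/M(x)$. By (F1), $\eta=d\log M(x)$ along every Lipschitz curve.

**Step 3: (P) implies statement 3.** Let $\psi$ be a potential of $\eta$ on $\mathcal L$. In the parametrization (F2) with parameter $\tau$, it becomes a function $\psi_\tau(z)$ whose gradient is $X_\tau Qj_\tau/\rho(x_\tau,j_\tau)$ almost everywhere.

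As $\tau\to0$, $x_\tau(z)\to z$ locally uniformly. So the functions $\psi_\tau$ are uniformly bounded and uniformly Lipschitz on compact subsets of $\mathbb R^d\setminus\{0\}$. The nonnegative function $\operatorname{tr}(I-X_\tau)=\operatorname{div}(z-x_\tau)$ tends to zero as a distribution, which gives $X_\tau\to I$ in $L^1_{\rm loc}$. Moreover $j_\tau(z)\to N(z)\nabla N(z)$ wherever $N$ is differentiable. A subsequential limit $\psi_0$ is therefore locally Lipschitz, with
$$\nabla\psi_0(z)=\frac{Q\nabla N(z)}{\langle Q\nabla N(z),z\rangle}\quad\text{a.e.}$$

Since $\langle\nabla\psi_0,z\rangle=1$, the function $\psi_0-\log N$ is constant on rays, hence bounded. For $\|H\|\le1$ we have $\langle\nabla N(z),Hz-z\rangle\le0$, so $\langle\nabla\psi_0,D(H-I)z\rangle\le0$ almost everywhere. By Fubini's theorem and continuity, $\psi_0(e^{tD(H-I)}z)\le\psi_0(z)$ for all $z\ne0$ and $t\ge0$. Thus $\mathcal G$ is bounded, and statement 3 follows.

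**Step 4: if $\rho>0$ on $\mathcal L$, then $\eta$ is exact if and only if $N$ is compatible with $a$.** Use (F2) with $\tau=1$. The domain $\mathbb R^d\setminus\{0\}$ is simply connected because $d\ge3$. Put $(\hat x,\hat\jmath)=(x,j)/N(x)$. Compatibility means that $\xi=\langle D\hat\jmath,d\hat x\rangle$ is exact. By (F3), it suffices to show that $d\xi=0$ if and only if $d\eta=0$, at each point where $X$ exists.

The tangent space $T=\{(Xh,(I-X)h):h\in\mathbb R^d\}$ has dimension $d$ and contains the radial vector $(x,j)$. Since $X$ is symmetric,
$$\langle u,v^*\rangle=\langle v,u^*\rangle\quad\text{for all }(u,u^*),(v,v^*)\in T.\tag{5}$$
From $N(x)^2=\langle j,x\rangle$ and (5) we get $N\,dN=\langle j,dx\rangle$.

The 2-form $d\xi$ annihilates the radial vector. On the complementary hyperplane $dN=0$, we have $d\hat x=dx/N$ and $d\hat\jmath=dj/N$. So $d\xi=0$ means
$$\langle Du,v^*\rangle=\langle Dv,u^*\rangle\quad\text{for all pairs in $T$ with }u,v\perp j.\tag{6}$$

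Next let $\phi=\langle Qj,dx\rangle$ and $\phi'=\langle Qx,dj\rangle$. Then $d\rho=\phi+\phi'$, and $\rho^2d\eta=\rho\,d\phi-\phi'\wedge\phi$. Inserting the radial vector into either $\rho\,d\phi$ or $\phi'\wedge\phi$ gives $\rho(\phi-\phi')$, so $d\eta$ annihilates it. On the complementary hyperplane $\phi=0$, we have $d\eta=d\phi/\rho$. So $d\eta=0$ means
$$\langle Qu,v^*\rangle=\langle Qv,u^*\rangle\quad\text{for all pairs in $T$ with }u,v\perp Qj.\tag{7}$$

Let $V$ be the projection of $T$ onto its first factor. By (5) and a dimension count, $(0,v^*)\in T$ exactly when $v^*\perp V$. Hence $b(u,v)=\langle u,v^*\rangle$ is a well-defined symmetric form on $V$. The spaces $V_0=V\cap j^\perp$ and $V_1=V\cap(Qj)^\perp$ are hyperplanes of $V$, since $x\in V$ lies in neither. Taking $v=0$ first, we see that:

- (6) holds if and only if $DV_0\subseteq V$ and $b(Du,v)=b(u,Dv)$ on $V_0$;
- (7) holds if and only if $QV_1\subseteq V$ and $b(Qu,v)=b(u,Qv)$ on $V_1$.

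The matrix $D$ maps $j^\perp$ onto $(Qj)^\perp$, and $\dim V_0=\dim V_1$. Each of the two inclusions is therefore equivalent to $DV_0=V_1$. Substituting $Du,Dv$ for $u,v$ then turns the second identity into the first. Thus (6) and (7) are equivalent.

**Step 5: conclusion.** By Steps 1–3, statements 2 and 3 and (P) are equivalent. By Step 4 they imply statement 1.

Conversely, assume statement 1. It then holds for every $D_t=(1-t)I+tD$, $t\in[0,1]$. Let $J$ be the set of $t$ for which $D_t$ satisfies statement 3.

- $J$ contains $0$, because $N$ is a companion of $(N,I)$.
- $J$ is closed, because the spectral radius is continuous.
- $J$ is open. At $t\in J$ we have $\rho>0$ on the compact set $\Sigma_N$. This persists for nearby $t$, where Step 4 then gives (P).

Hence $1\in J$. ∎

### A.3 Proof of Proposition 2

Translate so that $x^*=0$. Taking $x=e_i$ and $y=0$ in (2) shows $\sigma\le a_{\min}$. Let $\mu=\sigma/(4ua_{\max})\le1/4$, and define the generalized Moreau envelope
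$$W(x)=\min_v\Big\{\tfrac12M(v)^2+\tfrac1{2\mu}\|x-v\|_s^2\Big\}.$$
By the envelope lemma of [1, Section 2.2], $W$ is convex and $\frac{q-1}\mu$-smooth with respect to $\|\cdot\|_s$, and $W\le M^2/2\le(1+\mu)W$. In particular $N^2\le4W\le2u^2N^2$.

Fix $x\ne0$ and a minimizer $v$. The optimality conditions give $\nabla W(x)=M(v)g$ for some $g\in\partial M(v)$, and $\langle\nabla W(x),x-v\rangle=\|x-v\|_s^2/\mu$. Hence $\|x-v\|_s\le\mu M(v)$ and $W(x)\le M(v)^2$.

Since $N(\mathcal H_k(x))\le\gamma N(v)+N(x-v)$, we can write $\mathcal H_k(x)=y+y'$ with $N(y)\le\gamma N(v)$ and $N(y')\le N(x-v)$. Applying (2) at $v$ gives
$$\langle g,D(\mathcal H_k(x)-x)\rangle\le-\sigma M(v)+\|D(y'+v-x)\|_s\le(-\sigma+2ua_{\max}\mu)M(v)=-\tfrac\sigma2M(v).$$
Therefore $\langle\nabla W(x),D(\mathcal H_k(x)-x)\rangle\le-2\alpha_2W(x)$. This also holds at $x=0$.

The increment $Z_k=(x_{k+1}-x_k)/\epsilon_k$ has conditional mean $D(\mathcal H_k(x_k)-x_k)$. Coordinate projections do not increase $\|\cdot\|_s$, so
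$$\mathbb E[\|Z_k\|_s^2\mid\mathcal F_k]\le2u^2\big(A+(B+4)N(x_k)^2\big).$$
Smoothness now yields
$$\mathbb E[W(x_{k+1})\mid\mathcal F_k]\le(1-2\alpha_2\epsilon_k+\alpha_3\epsilon_k^2)W(x_k)+\tfrac14\alpha_4A\epsilon_k^2.$$
Using $\alpha_3\epsilon_k\le\alpha_2$ and iterating proves (3). ∎

### A.4 Proof of Theorem 1

**(a)** Let $M$ be a companion. For $x\neq0$ and $g\in\partial M(x)$, write $Dg=cj$ with $c>0$ and $j\in\partial N(x)$. Then $\langle Dg,x\rangle=cN(x)>0$, so $\lambda=\min_{\Sigma_M}\langle Dg,x\rangle$ is positive. If $N(y)\le\gamma N(x)$, then
$$\langle g,D(y-x)\rangle\le-(1-\gamma)cN(x)\le-(1-\gamma)\lambda M(x).$$

**(b)** By Proposition 1, some product has spectral radius above $1$. This remains true when its matrices $H$ are multiplied by a number $\gamma<1$ close to $1$. The next lemma completes the proof.

**Lemma 1.** *Let $G_r=D(H_r-I)$ with $\|H_r\|\le\gamma$, and let $t_r>0$. If $e^{t_mG_m}\cdots e^{t_1G_1}$ has spectral radius above $1$, then the conclusion of Theorem 1(b) holds with this $\gamma$.*

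*Proof.* Write the spectral radius as $e^{\sigma(t_1+\dots+t_m)}$ with $\sigma>0$, and let $C_r=(G_r-\sigma I)^\top$. The matrix $e^{t_1C_1}\cdots e^{t_mC_m}$ has an eigenvalue of modulus one. It therefore maps some compact symmetric set $\mathcal K_0\not\ni0$, a pair of points or an ellipse, onto itself.

Let $\mathcal K$ be the set swept out by $\mathcal K_0$ under the flows of $C_m,\dots,C_1$, run in that order for times $t_m,\dots,t_1$. It is compact and symmetric, and it has the following property:
$$\text{for each }g\in\mathcal K\text{ there is }r\text{ such that }e^{-tC_r}g\in\mathcal K\text{ for all small }t\ge0.\tag{8}$$

Suppose that $\mathcal K$ does not span $\mathbb R^d$. The matrices $D(H-I)$ with $\|H\|\le\gamma$ span all matrices. So the span of $\mathcal K$ is not invariant under some $C=(D(H-I)-\sigma I)^\top$ with $\|H\|\le\gamma$. Add this $H$ to the list, and replace $\mathcal K$ by $\bigcup_{0\le t\le1}e^{tC}\mathcal K$. This preserves (8) and enlarges the span. After finitely many repetitions, $F(x)=\max_{g\in\mathcal K}\langle g,x\rangle$ is a norm.

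Let $g$ attain the maximum at $x$, and take $r$ from (8). Differentiating $\langle e^{-tC_r}g,x\rangle\le F(x)$ at $t=0$ gives $\langle g,G_rx\rangle\ge\sigma F(x)$. So the directional derivative satisfies $F'(x;G_rx)\ge\sigma F(x)$ for some $r$. Let $r(x)$ be the first such index.

Put $Y_k=F'(x_k;Z_k)/F(x_k)$, where $Z_k=P_{S_k}(H_{r(x_k)}-I)x_k$. There is a constant $c$ with $|Y_k|\le c$. Convexity of $F$ gives $F(x_{k+1})\ge F(x_k)(1+\epsilon_kY_k)$. Jensen's inequality for the convex function $F'(x_k;\cdot)$ gives $\mathbb E[Y_k\mid\mathcal F_k]\ge\sigma$.

Take $\bar\epsilon=\min\{1/(2c),\sigma/(2c^2)\}$. Since $\log(1+y)\ge y-y^2$ for $|y|\le1/2$,
$$\log F(x_k)\ge\log F(x_0)+\frac\sigma2\sum_{i<k}\epsilon_i+\sum_{i<k}\epsilon_i\big(Y_i-\mathbb E[Y_i\mid\mathcal F_i]\big).$$
We have $\sum_k\epsilon_k^2/(\sum_{i\le k}\epsilon_i)^2<\infty$. By the martingale strong law, the last sum is $o(\sum_{i<k}\epsilon_i)$ almost surely. Equivalence of the norms $F$ and $N$ finishes the proof. ∎

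### A.5 Proof of Theorem 2

An $\ell_p$-sum has the companion $(\sum_bN_b(x^{(b)})^p/a_b)^{1/p}$ when $p<\infty$, and is its own companion when $p=\infty$. So it is compatible with every block-constant $a$.

Now suppose that alternative 2 fails. By linearity, $N$ is compatible with every block-constant vector. Let $S$ be a nonempty proper union of blocks. Below, $u,v\in\mathbb R^S$ and $z\in\mathbb R^{S^c}$.

**Step 1: $N(u+z)$ depends on $u$ only through $N(u)$.** For $t>0$, let $M_t$ be a companion for $D_t=P_S+tP_{S^c}$. Property (P) gives $\langle j,u\rangle+\langle j,z\rangle/t>0$ for $j\in\partial N(u+z)$ and $u+z\neq0$. Letting $t\to\infty$ gives $\langle j,u\rangle\ge0$. Hence $N(su+z)$ is nondecreasing in $s\ge0$.

Assume first that $|S|\ge2$. For $\ell>N(z)$, the set $\Gamma=\{u:N(u+z)=\ell\}$ is the boundary of a convex body in $\mathbb R^S$, so it is connected by Lipschitz paths. Along such a path, take $g\in\partial M_t(u+z)$ and write $D_tg=cj$. By (F1), $\langle g,\dot u\rangle=c\langle j,\dot u\rangle=0$. Thus $M_t(u+z)$ is constant on $\Gamma$. The case $z=0$ lets us rescale $M_t$ so that $M_t=N$ on $\mathbb R^S$.

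Fix $u\in\Gamma$ and $s\in[0,1]$. Take $g\in\partial M_t(u+sz)$, and write $D_tg=cj$ with $j\in\partial N(u+sz)$. Then
$$c\langle j,u\rangle=\langle g,u\rangle\le N(u),\qquad\langle j,u\rangle\ge N(u+sz)-N(sz)\ge\ell-N(z).$$
Hence $c\le N(u)/(\ell-N(z))$. Also $t|\langle g,z\rangle|\le cN(z)$. Integrating over $s$ gives $|M_t(u+z)-N(u)|=O(1/t)$. Letting $t\to\infty$ shows that $N(u)$ is constant on $\Gamma$.

Suppose now that $N(u)=N(v)$ but $N(u+z)>N(v+z)$. Then $\ell=N(u+z)>N(z)$, and $N(sv+z)=\ell$ for some $s>1$. This forces $N(sv)=N(u)$, a contradiction.

If $|S|=1$, then $|S^c|\ge2$. The case just proved gives $N(u+z)=N(u-z)=N(-u+z)$, as required.

**Step 2: Bohnenblust's argument [18].** Applying Step 1 to $S$ and $S^c$ gives $N(u+z)=F_S(N(u),N(z))$. Choose a unit vector $u_b$ in each block, and let $F_{bb'}(y,y')=N(yu_b+y'u_{b'})$. Then $F_S=F_{bb'}$ whenever block $b$ lies in $S$ and block $b'$ does not. So $F_{bb'}$ is unchanged when either index is changed, keeping the two distinct. Since $n\ge3$, all these functions equal a single $F$.

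The function $F$ is continuous, symmetric, homogeneous and nondecreasing, with $F(1,0)=1$. Grouping three blocks in two ways shows that it is associative.

Let $c_m$ be the result of combining $m$ ones under $F$. The sequence is nondecreasing and multiplicative, and $c_2\le2$. Hence $c_m=m^{1/p}$ for some $p\in[1,\infty]$. If $p<\infty$, the identity $F(c_m,c_{m'})=c_{m+m'}$, homogeneity and continuity give $F(y,y')=(y^p+y'^p)^{1/p}$. If $p=\infty$, then $F(1,1)=1$, and monotonicity gives $F=\max$. Splitting off one block at a time proves alternative 1. ∎

### A.6 Proof of Theorem 3

**Step 1: coordinates on the simplex.** Let $R_s(t)=\sum_is_i/(a_i-t)$. For $s$ in the interior of $\Delta$, $R_s$ increases from $-\infty$ to $+\infty$ on each interval $(a_m,a_{m+1})$, and has one zero $r_m$ there. By partial fractions,
$$s_i=\frac{\prod_m(a_i-r_m)}{\prod_{l\ne i}(a_i-a_l)}.\tag{9}$$
This is a diffeomorphism from the box $\prod_m(a_m,a_{m+1})$ onto the interior of $\Delta$. The $r_m$ are the classical sphero-conal coordinates.

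For any $s\in\Delta$, define
$$U_i(s)=\{t\in(a_1,a_d):(a_i-t)R_s(t)<0\},\qquad\kappa_i(s)=\int_{U_i(s)}\frac{\theta(t)}{|t-a_i|}\,dt\in[0,\infty].$$
The function $R_s$ is the second sum in the definition of $h_\theta$ minus the first. Hence $h_\theta(s)=\sum_is_i\kappa_i(s)$, with $0\cdot\infty=0$.

The integrand of $h_\theta$ is bounded and is concave in $s$, so $h_\theta$ is continuous and concave. Since $R_s$ has finitely many zeros, monotone convergence shows that the derivative of $h_\theta$ at $s$ in the direction $s'-s$ is $\sum_is_i'\kappa_i(s)-h_\theta(s)$. Consequently, for $x>0$,
$$s\text{ attains the maximum in (4)}\iff\log(\omega_ix_i)+\kappa_i(s)\text{ is maximal at every }i\in\operatorname{supp}s.\tag{10}$$

For interior $s$ we have $U_i=\bigcup_{m<i}(a_m,r_m)\cup\bigcup_{m\ge i}(r_m,a_{m+1})$. Therefore
$$\frac{\partial\kappa_i}{\partial r_m}=\frac{\theta(r_m)}{a_i-r_m}\quad\text{a.e.}\tag{11}$$
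When $\theta\equiv1$, direct integration and (9) give $\kappa_i=-\log s_i$. So for every $\theta$,
$$h_\theta(s)+h_{1-\theta}(s)=-\sum_is_i\log s_i.\tag{12}$$

**Step 2: $N_{\theta,\omega}$ is a norm.** This step uses only that the nodes $a_i$ are distinct real numbers. By rescaling coordinates, assume $\omega=\mathbf 1$. Write $N=N_{\theta,\mathbf 1}$ and $N'=N_{1-\theta,\mathbf 1}$. Identity (12) and the Gibbs variational formula give $\sum_i|x_ij_i|\le N(x)N'(j)$.

Given a nonzero $x\ge0$, let $s$ be a maximizer in (4). Put $j_i=N(x)s_i/x_i$ on the support of $s$, and $j_i=0$ elsewhere. On the face of $\Delta$ with this support, consider the concave functions
$$s'\mapsto\langle s',\log x\rangle+h_\theta(s'),\qquad s'\mapsto\langle s',\log j\rangle+h_{1-\theta}(s').$$
Their sum is $\log N(x)-\mathrm{KL}(s'\|s)$, which is differentiable and stationary at $s$. Both are therefore differentiable at $s$. The first is maximal there, so the second is maximal there too, with value $0$.

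Thus $N'(j)=1$ and $\langle j,x\rangle=N(x)$. It follows that $N$ is the support function of $\{N'\le1\}$. As $N\ge\|\cdot\|_\infty$, it is a norm, and
$$N(x)\,(s_i/x_i)_i\in\partial N(x)\quad\text{for }x>0.\tag{13}$$

**Step 3: the companion.** Let $M$ be the norm (4) built from
$$\tilde a_i=-\frac1{a_i},\qquad\tilde\theta(-1/t)=\theta(t),\qquad\tilde\omega_i=\omega_i\exp\Big(-\int_{a_1}^{a_i}\frac{\theta(t)}t\,dt\Big).$$
Given $s\in\Delta$, let $\tilde s\in\Delta$ be proportional to $D^{-1}s$. Then $\tilde R_{\tilde s}(-1/t)$ is a positive multiple of $R_s(t)$, so the sets $U_i$ correspond under $t\mapsto-1/t$. Changing variables gives
$$\tilde\kappa_i(\tilde s)-\kappa_i(s)=\int_{U_i}\frac{\theta(t)}{|t-a_i|}\Big(\frac{a_i}t-1\Big)dt=\int_{a_1}^{a_i}\frac{\theta(t)}t\,dt-\int_{\{R_s>0\}\cap(a_1,a_d)}\frac{\theta(t)}t\,dt,$$
and the two terms on the left are finite or infinite together. So $\log\tilde\omega_i+\tilde\kappa_i(\tilde s)$ and $\log\omega_i+\kappa_i(s)$ differ by a constant independent of $i$.

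By (10), if $s$ is a maximizer for $N_{\theta,\omega}$ at $x>0$, then $\tilde s$ is a maximizer for $M$. By (13) and sign-invariance, $D\nabla M$ is a positive multiple of $\nabla N_{\theta,\omega}$ almost everywhere. Every subgradient is a convex combination of limits of such gradients, so $M$ is a companion. Proposition 1 gives compatibility.

**Step 4: there are no other solutions.** Let $N$ be sign-invariant and compatible with $a$. Define its entropy function
$$E(s)=\max\{\langle s,\log x\rangle:x\ge0,\ N(x)\le1\},\qquad s\ge0,$$
and define $E_*$ in the same way from the dual norm. Both are convex and positively homogeneous.

For $s$ in the interior of $\Delta$, let $x(s)>0$ be the maximizer. The optimality condition says that $j(s)=(s_i/x_i(s))_i$ belongs to $\partial N(x(s))$. Jensen's inequality bounds $E(s)+E_*(s)$ above by $\sum_is_i\log s_i$, and the pair $x(s),j(s)$ attains this bound. This is Lozanovskii's identity [19].

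So $E$ is convex, and a smooth function minus $E$ is convex. Hence $E$ is locally $C^{1,1}$ on $(0,\infty)^d$, with gradient $y(s)=\log x(s)$ on $\Delta$. By homogeneity its Hessian exists at almost every point of $\Delta$, where it satisfies
$$\nabla^2E\,s=0,\qquad0\preceq\nabla^2E\preceq\operatorname{diag}(1/s).$$

The map $s\mapsto(x(s),j(s))\in\Sigma_N$ is locally Lipschitz, and it pulls $\langle Dj,dx\rangle$ back to $\sum_ia_is_i\,dy_i$. By compatibility and (F3), $\sum_ia_i\,ds_i\wedge dy_i=0$ almost everywhere on $\Delta$.

Let $q_m=(1/(a_i-r_m))_i$ and $v_m=(s_i/(a_i-r_m))_i$. By (9), $\partial s/\partial r_m=-v_m$, so $s,v_1,\dots,v_{d-1}$ form a basis. We also have $Dv_m=r_mv_m+s$. Evaluating the 2-form on $v_m,v_l$ gives
$$(r_m-r_l)\langle v_m,\nabla^2E\,v_l\rangle=0.$$
Thus $\nabla^2E\,v_m$ is orthogonal to $s$ and to every $v_l$ with $l\ne m$. The vector $q_m$ has the same property, because
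$$\langle q_m,s\rangle=R_s(r_m)=0,\qquad\langle q_m,v_l\rangle=\frac{R_s(r_m)-R_s(r_l)}{r_m-r_l}=0.$$
Hence $\nabla^2E\,v_m=\theta_mq_m$ for a scalar function $\theta_m$. Since $q_m=\operatorname{diag}(1/s)v_m$, the Hessian bounds give $0\le\theta_m\le1$.

We have shown that $\partial y/\partial r_m=-\theta_mq_m$, where $q_m$ depends only on $r_m$. Equality of mixed distributional derivatives gives
$$(\partial_{r_l}\theta_m)\,q_m=(\partial_{r_m}\theta_l)\,q_l\qquad(l\ne m).$$
Pairing with the smooth vector field $v_m$ yields $\partial_{r_l}\theta_m=0$. So $\theta_m$ depends only on $r_m\in(a_m,a_{m+1})$, and these functions combine into one function $\theta$ on $[a_1,a_d]$.

By (11), $y+\kappa$ is a constant vector, which we call $-\log\omega$. Therefore, on the interior of $\Delta$,
$$E(s)=\langle s,y(s)\rangle=-\langle s,\log\omega\rangle-h_\theta(s).$$

Finally, for $x>0$ we have $\log N(x)=\max_{s\in\Delta}\{\langle s,\log x\rangle-E(s)\}$. The inequality "$\ge$" follows from the definition of $E$. Equality holds at $s_i=j_ix_i/N(x)$ for $j\in\partial N(x)$, by Jensen's inequality. By concavity, the supremum over the interior of $\Delta$ is the same. Hence $N=N_{\theta,\omega}$.

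**Step 5: uniqueness.** We have $\omega_i=N(e_i)$. The function $y\mapsto\log N(e^y)$ is the Legendre transform of the continuous convex function $-\langle s,\log\omega\rangle-h_\theta(s)$ on $\Delta$, so it determines $h_\theta$. The gradient of the homogeneous extension of $h_\theta$ is $\kappa$, and $\kappa$ determines $\theta$ by (11). ∎

### A.7 Proof of Theorem 4

Let $K(t)=\max_ia_ie^{-a_it}$.

**The case $\gamma\Theta<1$.** Choose $\sigma\in(0,a_{\min})$ such that $c=\gamma\int_0^\infty e^{\sigma t}K(t)\,dt<1$. Consider solutions of $\dot x=D(H(t)-I)x$, where $H(t)$ is piecewise constant and $\|H(t)\|\le\gamma$. In a sign-invariant norm, the norm of a diagonal matrix is its largest absolute entry. Variation of constants therefore gives
$$N(x(t))\le e^{-a_{\min}t}N(x(0))+\gamma\int_0^tK(t-t')N(x(t'))\,dt'.$$
Hence $e^{\sigma t}N(x(t))\le N(x(0))/(1-c)$.

Let $M(x)$ be the supremum of $e^{\sigma t}N(x(t))$ over all $t\ge0$ and all such solutions starting at $x$. It is a norm, and $M(e^{tD(H-I)}x)\le e^{-\sigma t}M(x)$ whenever $\|H\|\le\gamma$. Choosing $H$ of rank at most one with $Hx=y$ and differentiating gives (2).

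**The case $\gamma\Theta>1$.** Choose $T$, $m$ and $\delta>0$ such that $\gamma e^{-T/m}\int_0^TK\ge1+\delta$. Take $m$ blocks $b=0,\dots,m-1$, each with frequency vector $a$, and let $N(x)=\max_b\|x^{(b)}\|_1$.

Let $\iota(t)$ be a piecewise constant index attaining $K(t)$. Define a $T$-periodic input $y(t)$ by $y^{(0)}(t)=e_{\iota(T-t)}$ on $[0,T)$ and $y^{(b)}(t)=y^{(0)}(t-bT/m)$. Let $\bar x\ge0$ be the periodic solution of $\dot x=D(y-x)$.

At time $bT/m$, the coordinates of $\bar x$ in block $b$ sum to at least $\int_0^TK$. This sum decays at rate at most $a_{\max}\le1$. On $[bT/m,(b+1)T/m)$, put $H(t)=\gamma\,y(t)\mathbf 1_b^\top$, where $\mathbf 1_b$ is the indicator of block $b$. Then $\|H(t)\|=\gamma$, and $H(t)\bar x(t)\ge(1+\delta)y(t)$ entrywise.

The system $\dot x=D(H(t)-I)x$ preserves the entrywise order. If $x(0)=\bar x(0)$, the difference $z=x-\bar x$ is therefore nonnegative, and it satisfies $\dot z\ge-Dz+\delta Dy$. So the transition matrix $\Psi\ge0$ over one period satisfies
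$$\Psi\bar x(0)\ge\bar x(0)+\delta(I-e^{-TD})\bar x(0).$$
Its spectral radius exceeds $1$, and Lemma 1 applies. ∎

## Appendix B: Proof of Corollary 1

**Part 1** follows from Theorem 2.

**Part 2.** If $a$ is constant within each state, $N$ is its own companion. Suppose that $a_i\ne a_l$ for two coordinates of one state. Hold a second state at a unit vector. Move the first state from $e_i$ to $e_l$ along the positive arc of its unit sphere, with $j$ supported on the first state. This contributes $(a_l-a_i)/p$. Return along the same arc with $j$ supported on the second state, which contributes $0$. Changing $j$ while $x$ is fixed also contributes $0$. The loop integral is therefore nonzero.

**Part 3.** In coordinates $i,l$, with all other coordinates zero, traverse the hexagon with vertices
$$(1,0),\ (0,-1),\ (-1,-1),\ (-1,0),\ (0,1),\ (1,1).$$
The first and fourth edges have $j=\pm(1,-1)$, and each contributes $a_l-a_i$. The other edges contribute $0$. So compatibility forces $a_i=a_l$. Constant $a$ is compatible with every norm.

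**Part 4.** Here $j=Px$. The symmetric part of $DP$ contributes an exact form. Let $C=(DP-PD)/2$ be the antisymmetric part. For $P$-orthonormal vectors $u,v$, the loop $u\cos t+v\sin t$ has integral $2\pi\langle Cu,v\rangle$. Hence all loop integrals vanish if and only if $C=0$. ∎
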